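# Twins and the Complexity of Jump Stability in Topological Distance Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bullinger and Suksompong proved that deciding whether a topological distance game has a jump stable assignment is NP-complete, using the reciprocal distance factor function and a purpose-built disconnected topology. We show that the topology can be prescribed in advance. For every efficiently computable rational distance factor function and every fixed $\delta>0$, the problem is NP-complete on every efficiently constructible family of connected graphs with maximum degree at most $|V|^{1-\delta}$, even with a single empty node. The reduction uses utilities encoded in binary. It needs only that the graph has no very large set of approximate twins, so it also works on almost all graphs. For hereditary graph classes we obtain a dichotomy: the problem is in P if all but a bounded number of nodes are pairwise twins, and NP-complete otherwise. We also show that a topology guarantees a jump stable assignment exactly when all but at most one of its nodes are pairwise twins.

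## 1 Introduction

You are drawing up the seating plan for a wedding, and one guest has cancelled. Everyone wants to be near some guests and far from others, and anyone who finds the spare chair more attractive than her own will take it. You would like a plan in which nobody moves. The layout of the hall, however, was fixed long ago. Which layouts guarantee that such a plan exists? For which can you at least find out quickly?

Bullinger and Suksompong (2024) modelled such situations as *topological distance games (TDGs)*. Agents occupy nodes of a graph, and each agent's utility for another is discounted according to their distance. An assignment is *jump stable* if nobody gains by moving to an empty node. Their Theorem 4.7 states that deciding existence is NP-complete for the reciprocal distance factor function, even with a constant number of components and linearly many nodes. The topology in that proof is designed for the reduction: it has four components, three of which are cliques, and linearly many of its nodes stay empty. They ask which topologies guarantee existence and when existence can be decided efficiently.

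We study both questions for unrestricted utilities. The answers depend on *twins*, that is, nodes with the same distance to every other node.

### 1.1 Our Results

Let $\tau(G)$ be the number of nodes outside a largest set of pairwise twins. In Section 3, we show that $G$ admits a jump stable assignment for all agents and utilities if and only if $\tau(G)\le1$ (Theorem 3.2). The proof introduces our main tool, a class of utilities under which stability becomes a system of linear *equations*.

Our complexity results hold for every efficiently computable rational distance factor function, with utilities encoded in binary. Section 4 contains the main one (Theorem 4.1): a 3SAT formula can be encoded on *any* polynomially larger graph without a very large set of approximate twins, leaving just one node empty. This gives NP-completeness on every efficiently constructible family of connected graphs of maximum degree at most $|V|^{1-\delta}$, including paths, cycles, complete binary trees, grids, and hypercubes. On cycles and hypercubes, non-negative utilities suffice.

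In Section 5, we classify all graph classes closed under induced subgraphs: the problem is in P if $\tau$ is bounded on the class, and NP-complete otherwise (Theorem 5.1).

### 1.2 Related Work

The closest result is the theorem of Bullinger and Suksompong (2024) described above. As they observe, hardness on disjoint unions of cliques also follows from work of Sung and Dimitrov (2010) on hedonic games. Disjoint edges correspond to Nash stable matchings, whose existence is NP-complete to decide (Aziz, 2013).

Deligkas et al. (2024) studied *individual rationality* in TDGs. Among other results, they proved it NP-complete on paths, using a distance factor function constructed in the reduction. That construction has no empty node, so it does not address jump stability. Jump stability has also been studied under other utility models, in distance preservation games (Aziz et al., 2025; Deligkas et al., 2026a) and with anonymous preferences (Deligkas et al., 2026b).

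Some of our ingredients are familiar. Lemma 4.4 uses a lifting in the style of Sherali and Adams (1990), and its analysis is in the spirit of the combinatorial gap theorem of Barto and Kozik (2022). Lemma 5.2 is a Ramsey-type statement of a kind known from the study of hereditary classes (Balogh et al., 2000). We also use greedy Sidon sets and the method of conditional expectations. We prove all of the versions that we need.

## 2 Preliminaries

A TDG consists of a set $N$ of $n$ agents, a simple graph $G=(V,E)$ with $m:=|V|>n$ nodes, utilities $u_i(j)\in\mathbb R$ with $u_i(i)=0$, and a strictly decreasing *distance factor function* $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$. For distinct nodes, write $W(x,y):=f(d_G(x,y))$, where $f(\infty)=0$. An *assignment* is an injection $\lambda\colon N\to V$, and it gives agent $i$ the utility $\sum_{j\ne i}u_i(j)W(\lambda(i),\lambda(j))$. It is *jump stable* if no agent can strictly increase her utility by moving to an empty node.

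JUMP STABILITY is the problem of deciding whether such an assignment exists. **In all computational statements, $f$ is fixed and rational-valued, $f(k)$ is computable in time polynomial in $k$, and utilities are rationals encoded in binary.** The problem then belongs to NP. Logarithms are to base 2.

**Definition 2.1.** Two nodes $x,y$ are *$k$-twins* if $d_G(x,v)=d_G(y,v)$ for all but at most $k$ nodes $v\notin\{x,y\}$. For $\varepsilon>0$, a graph is *$\varepsilon$-diverse* if it has no set of at least $m^{1-\varepsilon}$ pairwise $m^\varepsilon$-twins.

*Twins* are $0$-twins; equivalently, they have the same neighbors apart from each other. Being twins or equal is an equivalence relation, and $\tau(G)$ is $m$ minus the size of its largest class.

The *view* of a node $x$ relative to another node $y$ is the function
$$h_{x,y}(v):=W(x,v)-W(y,v),\qquad v\in V\setminus\{x,y\}.$$
Wherever all terms are defined,
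$$h_{x,y}=h_{x,w}-h_{y,w}=h_{w,y}-h_{w,x}.\tag{1}$$
A view *distinguishes* two nodes if it takes different values on them. It is *$s$-flat* if it is constant outside some set of at most $s$ nodes. Since $f$ is strictly decreasing, $h_{x,y}$ is injective on the interior of any shortest path from $x$ to $y$.

## 3 Warm-Up: Guaranteed Existence

Suppose that $n=m-1$, and let $z_\lambda$ be the node left empty by $\lambda$. The *view of agent $i$* is $h_i^\lambda(j):=h_{\lambda(i),z_\lambda}(\lambda(j))$. The utility that she would lose by jumping is her *slack*
$$\sigma_i(u,\lambda):=\sum_{j\ne i}u_i(j)\,h_i^\lambda(j).$$
Thus $\lambda$ is jump stable if and only if all slacks are non-negative. We will also use that
$$\gamma^\lambda(i,j):=h_i^\lambda(j)-W(z_\lambda,\lambda(i))=W(\lambda(i),\lambda(j))-W(z_\lambda,\lambda(i))-W(z_\lambda,\lambda(j))\tag{2}$$
is symmetric in $i$ and $j$.

Call a utility profile *balanced* if $u_i(j)=-u_j(i)$ for all $i,j$ and $\sum_ju_i(j)=0$ for all $i$.

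**Lemma 3.1.** *Let $n=m-1$, and let $u^1,\dots,u^r$ be balanced profiles. There is a profile under which an assignment $\lambda$ is jump stable if and only if $\sigma_i(u^k,\lambda)=0$ for all $i$ and $k$. For rational data, it can be computed in polynomial time.*

*Proof.* If $u$ is balanced, then
$$\sum_i\sigma_i(u,\lambda)=\sum_{i\ne j}u_i(j)W(\lambda(i),\lambda(j))-\sum_jW(z_\lambda,\lambda(j))\sum_iu_i(j)=0.$$
Hence $\lambda$ is jump stable under $u$ if and only if all slacks vanish. Take the balanced profile $u=\sum_k\Lambda^ku^k$, where $\Lambda$ is not a root of any nonzero polynomial of the form $\sum_k\sigma_i(u^k,\lambda)X^k$. There are finitely many such polynomials, so $\Lambda$ exists.

For rational data, scale $W$ and the $u^k$ to be integral, and let $\Lambda=1+m\cdot\max W\cdot\max|u_i^k(j)|$. This exceeds all coefficients in absolute value, whereas a positive integer root must divide the lowest nonzero coefficient. ∎

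**Theorem 3.2.** *For any distance factor function, a graph $G$ admits a jump stable assignment for every $n<m$ and all utilities if and only if $\tau(G)\le1$. That is, $G$ must be complete, edgeless, a star, or a clique together with an isolated node.*

*Proof.* We may assume that $m\ge3$. Suppose that all nodes other than $w$ are twins. Then $W$ has a single value $c$ on pairs avoiding $w$ and a single value $c'$ on pairs containing $w$. If some agent $i$ has $(c'-c)\sum_ju_i(j)\ge0$, place her on $w$; otherwise leave $w$ empty. Any placement of the remaining agents on the twins is jump stable.

Conversely, suppose that existence is guaranteed. All graphs on three nodes have $\tau\le1$, so let $m\ge4$. First consider the two-agent game $u_1(2)=1$, $u_2(1)=-1$ of Bullinger and Suksompong (2024, Proposition 4.1). If $G$ has no isolated node, then in a stable assignment agent 1 is adjacent to agent 2, and also to every empty node, as otherwise agent 2 would escape. So $G$ has a node $w$ that is isolated or adjacent to all others. In both cases, $W(w,\cdot)$ is constant.

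Now take $m-1$ agents. For each triple $i,j,k$, consider the balanced profile with $u_i(j)=u_j(k)=u_k(i)=1$, the reverse utilities $-1$, and all others $0$. The slack of $i$ is $\gamma^\lambda(i,j)-\gamma^\lambda(i,k)$. Applying Lemma 3.1 to all these profiles yields an assignment for which $\gamma^\lambda$ is a constant $c$. Its empty node $z$ satisfies
$$W(x,y)=c+W(z,x)+W(z,y)\quad\text{for all distinct }x,y\ne z.$$
If $z=w$, then $W$ is constant on pairs avoiding $w$. If $z\ne w$, taking $x=w$ gives $W(z,y)=-c$ for all $y\notin\{z,w\}$, and so $W=-c$ on all pairs avoiding $w$. In either case, all nodes other than $w$ are twins. ∎

## 4 Prescribed Topologies

We now state our main result. The graph is an input of the reduction and is not modified.

**Theorem 4.1.** *For every $\varepsilon>0$, there are a constant $b$ and a deterministic polynomial-time algorithm with the following property. Given a 3SAT formula $\varphi$ of length $|\varphi|\ge2$ and an $\varepsilon$-diverse graph $G$ with $m\ge|\varphi|^b$ nodes, it computes utilities for $m-1$ agents such that the TDG on $G$ has a jump stable assignment if and only if $\varphi$ is satisfiable.*

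Call a graph class *constructible* if a member with at least $k$ nodes can be computed in time polynomial in $k$.

**Corollary 4.2.** *Let $0<\delta<1$. JUMP STABILITY is NP-complete on every constructible class of connected graphs with maximum degree at most $m^{1-\delta}$, even if exactly one node is empty. If the graphs are vertex-transitive, this holds even for non-negative utilities.*

*Proof.* We show that in a connected graph of maximum degree $\Delta$, a set $T$ of pairwise $k$-twins has size at most $(k+2)^3(\Delta+1)$ for every integer $k\ge0$. Large graphs in the class are then $(\delta/5)$-diverse, and Theorem 4.1 applies.

Fix $w\in T$. At most one node of a shortest path is equidistant from its ends, so all of $T$ is within distance $k+2$ of $w$. Let $T_d$ consist of the members at distance $d\ge1$ from $w$. Each of them is at distance exactly $d$ from all but $k$ of the others. Hence a ball of radius $\lceil d/2\rceil-1$ contains at most $k+1$ members of $T_d$, and a ball of radius $\lceil d/2\rceil$ contains at most $(\Delta+1)(k+1)$.

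Let $S$ be the set of nodes at distance $\lfloor d/2\rfloor$ from $w$. If $|S|\le k+1$, we use that every member of $T_d$ is within distance $\lceil d/2\rceil$ of $S$. Otherwise, choose any $k+1$ nodes of $S$. Every member of $T_d$ is a $k$-twin of $w$, so it is at distance $\lfloor d/2\rfloor$ from one of them. In both cases $|T_d|\le(k+1)^2(\Delta+1)$, which gives the bound.

In a vertex-transitive graph, $\sum_{v\ne x}W(x,v)$ does not depend on $x$, so every view sums to zero. Adding a common constant to all utilities $u_i(j)$ with $i\ne j$ therefore changes no slack. ∎

Stars show that the degree condition cannot simply be removed. Theorem 4.1 does cover most dense graphs, though. By the Chernoff bound, in almost every graph any two nodes have at least $m/3$ nodes adjacent to exactly one of them, so almost every graph is $\frac14$-diverse.

The proof of Theorem 4.1 uses three lemmas. The first turns flat views into approximate twins.

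**Lemma 4.3.** *Let $s\ge0$ be an integer with $m\ge2s+3$. If $h_{x,w}$ is $s$-flat for all $x$ in a set $T\subseteq V\setminus\{w\}$, then $T$ contains at least $|T|/(4s+10)$ pairwise $(2s+1)$-twins.*

*Proof.* Let $c_x$ be the value of $h_{x,w}$ outside its exceptional set. By averaging, some node $v\ne w$ satisfies $h_{x,w}(v)=c_x$ for at least half of all $x\in T$. For these nodes, $c_x$ is determined by $d_G(x,v)$.

By (1), for $x,y\in T$, the view $h_{x,y}$ equals $c_x-c_y$ outside at most $2s+1$ nodes. As it is injective inside a shortest path, $d_G(x,y)$ is infinite or at most $2s+3$. Thus $d_G(x,v)$ takes at most $2s+5$ values on $T$, including $\infty$. So at least $|T|/(4s+10)$ nodes share the same $c_x$, and these are pairwise $(2s+1)$-twins. ∎

The second lemma expresses satisfiability by linear equations.

**Lemma 4.4.** *Fix an integer $L\ge2$. From a 3SAT formula $\varphi$, one can compute in polynomial time a homogeneous linear system in unknowns $\xi_0,\dots,\xi_M$, with coefficients in $\{-1,0,1\}$ and at most three unknowns per equation, such that:*

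- *if $\varphi$ is satisfiable, there is a 0/1 solution with $\xi_0=1$;*
- *if some nonzero real solution has at most $L$ distinct entries, then $\varphi$ is satisfiable.*

*Proof.* Introduce an unknown $\xi_F$ for every nonzero Boolean function $F$ depending on at most $8L$ variables of $\varphi$, with $\xi_0$ belonging to the constant function 1. Identify a partial truth assignment $\rho$ with its indicator function. Require $\xi_{F+F'}=\xi_F+\xi_{F'}$ whenever $F,F'$ have disjoint supports and together depend on at most $8L$ variables. Require $\xi_\rho=0$ whenever $\rho$ falsifies a clause. Evaluating all functions at a satisfying assignment proves the first statement.

Let $\xi\ne0$ be a solution with at most $L$ distinct entries. For a set $S$ of at most $8L$ variables, let $A(S)$ be the set of truth assignments $\rho$ of $S$ with $\xi_\rho\ne0$. The partial sums of the positive values $\xi_\rho$ are distinct entries of $\xi$, and likewise for the negative values, so $|A(S)|\le2L$. By additivity, each member of $A(S)$ extends to a member of $A(S')$ whenever $S\subseteq S'$ and $|S'|\le8L$.

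Some $A(S)$ contains an element $\rho$. At most $2L-1$ variables separate $\rho$ from the other elements, and the restriction of $\rho$ to these variables has the same nonzero value. We may thus assume $|S|\le2L-1$. As long as adding at most three variables to $S$ increases $|A(S)|$, do so. This stops after at most $2L-1$ rounds, with $|S|\le8L-4$.

Fix $\rho\in A(S)$. For every set $Q$ of at most three variables, $\rho$ now has a unique extension $\rho_Q\in A(S\cup Q)$. By uniqueness, $\rho_Q$ extends $\rho_{\{v\}}$ for each $v\in Q$. Hence the values $\rho_{\{v\}}(v)$ form a truth assignment that falsifies no clause. ∎

The third lemma lets agents enforce equations on their own views. Let $N=V\setminus\{z\}$ for some node $z$, and call node $j$ the *home* of agent $j$. A *test* consists of disjoint sets $T,H\subseteq N$, an alternative node $\bar j\in N\setminus T$ for each $j\in H$ (by default $\bar j=j$), and, for each *tester* $i\in T$, an equation
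$$\sum_{j\in H}c_i(j)\,h_i^\lambda(j)=0\qquad\text{with rational coefficients satisfying }\sum_{j\in H}c_i(j)=0.\tag{3}$$

**Lemma 4.5.** *For every test, one can compute in polynomial time a balanced profile and a set of at most $3|H|$ testers, called exempt, such that:*

1. *if all slacks vanish at $\lambda$, then (3) holds for all testers who are not exempt;*
2. *if $\lambda$ leaves $z$ empty, places all testers at home and each $j\in H$ on $j$ or $\bar j$, and satisfies (3) for all testers, then all slacks vanish.*

*Proof.* Set $u_i(j)=-u_j(i)=\theta_ic_i(j)$ for $i\in T$ and $j\in H$, and set all other utilities to zero. For each $j\in H$, require
$$\sum_{i\in T}\theta_ic_i(j)=0\qquad\text{and}\qquad\sum_{i\in T}\theta_ic_i(j)\,h_{y,z}(i)=0\ \text{ for }y\in\{j,\bar j\}.$$
These are at most $3|H|$ homogeneous equations in $\theta$. Setting all free variables to 1 gives a solution with at most $3|H|$ zero entries, and the corresponding testers are exempt. The first requirement makes the profile balanced. The slack of tester $i$ is $\theta_i$ times the left side of (3). In the situation of statement 2, the second requirement makes the slack of each $j\in H$ vanish. ∎

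The plan for Theorem 4.1 is as follows. We represent the unknowns of Lemma 4.4 by pairs of agents who either stay at home or exchange homes. Tests force a tester's actual view to be essentially an affine image of her view from home, with each pair exchanged to a possibly fractional extent. Two things can go wrong. First, the exchanges may be fractional. We prevent this for two selected testers, using the fact that $G$ has only polynomially many views. Second, the affine map may be constant. If this happens to both selected testers, we show that it happens to linearly many, which contradicts diversity.

*Proof of Theorem 4.1.* Diversity is preserved when $\varepsilon$ decreases, so assume that $\varepsilon\le1/4$ is rational. Let $q=\lceil360/\varepsilon\rceil$, and let $K\ge324$ be a square that is sufficiently large in terms of $q$. Apply Lemma 4.4 with $L=K^3+1$. Put
$$t=\lfloor m^{\varepsilon/60}\rfloor\qquad\text{and}\qquad s=2t^{30}.$$
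Choose $b$ so large that $20qM\le t$, that $(4M+1)^{q^2}\le m$, and that $m$ is large enough for all asymptotic estimates below. As $s\le2m^{\varepsilon/2}$, Lemma 4.3 and diversity give:

$(\ast)$ *For each node $w$, only $O(m^{1-\varepsilon/2})$ of the views $h_{x,w}$ are $s$-flat.*

**Step 1: The empty node.** We choose nodes $x,y$, a set $P\subseteq V\setminus\{x,y\}$, and a set $\Pi$ of pairs from $P$. For each $z\in\{x,y\}$ and each node $i\notin P\cup\{x,y\}$, we define a set $\Pi_i\subseteq\Pi$ of pairs distinguished by $h_{i,z}$.

*Case I: Some view $h_{x,y}$ takes no value more than $t^{28}$ times on some set $P$ of $Kt^{28}$ nodes.* Let $\Pi=P\times P$. Call $p\in P$ *light* for $(i,z)$ if the value $h_{i,z}(p)$ occurs at most $2\sqrt K\,t^{28}$ times on $P$. Let $\Pi_i$ consist of the distinguished pairs whose first node is light.

For each $z$, the nodes that are not light carry at most $\sqrt K/2$ values. By (1), the values of $h_{i,x}$ and $h_{i,y}$ determine that of $h_{x,y}$. So at most $(K/4)t^{28}=|P|/4$ nodes are light for neither choice of $z$. For one choice, at least $3|P|/8$ nodes are light, and then $|\Pi_i|\ge\frac38(1-2/\sqrt K)|\Pi|\ge|\Pi|/3$.

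*Case II: Otherwise.* Call a value of a view *frequent* if it occurs at least $t^{28}$ times. Every view then has fewer than $K$ frequent values, and its other values cover fewer than $Kt^{28}$ nodes.

By $(\ast)$, some view $h_{x,y}$ is not $s$-flat, so we can greedily find $t^{30}$ disjoint pairs that it distinguishes. Let $\Pi$ be these pairs and $P$ their union, and let $\Pi_i$ consist of those distinguished by $h_{i,z}$. By (1), $|\Pi_i|\ge|\Pi|/2$ for one choice of $z$.

In both cases $|P|\le2m^{1/8}$. We can therefore fix $z\in\{x,y\}$ and a set $T$ of at least $m/3$ nodes outside $P\cup\{x,y\}$ such that $|\Pi_i|\ge|\Pi|/3$ for all $i\in T$. Let $N=V\setminus\{z\}$, and write $h_i:=h_{i,z}$.

**Step 2: References.** We successively choose ten disjoint pairs $(r_1,r_1'),\dots,(r_{10},r_{10}')\in\Pi$ and call their nodes *references*. Only an $o(1)$ fraction of $\Pi$ meets the earlier pairs. Hence we can choose each pair to lie in $\Pi_i$ for at least a quarter of all $i\in T$, and we restrict $T$ to those nodes.

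Next, whenever the view $h_r$ of a reference is not constant on $T$ but takes one value on at least a $1/1000$ fraction of $T$, restrict $T$ to that part. This happens at most twenty times. From now on $T$ is fixed, and $|T|=\Theta(m)$.

**Step 3: Tests.** For $i\in T$ and an assignment $\lambda$, define $\alpha_i,\beta_i$ by requiring $h_i^\lambda=\alpha_i+\beta_ih_i$ on $\{r_1,r_1'\}$. Let
$$e_i(j):=h_i^\lambda(j)-\alpha_i-\beta_ih_i(j),\qquad\omega_i(p,\bar p):=\frac{e_i(p)}{h_i(\bar p)-h_i(p)},$$
the latter whenever $h_i$ distinguishes $p$ and $\bar p$. The quantities $\beta_i$, $e_i(j)$, and $\omega_i(p,\bar p)$ are linear forms in $h_i^\lambda$ that vanish on constant functions. So the following are tests, and we apply Lemma 4.5 to each. Only some of them will be used in the game.

- **(T1)** For each $j\in N\setminus\{r_1,r_1'\}$, the testers $i\in T\setminus\{j\}$ check $e_i(j)=0$. Here $H=\{r_1,r_1',j\}$.
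- **(T2)** Take at most three pairs $(p_k,\bar p_k)$ of non-reference nodes of $P$ with distinct first nodes, and coefficients $c_0,c_k\in\{-1,0,1\}$. The testers are the $i\in T$ for which $h_i$ distinguishes each pair, and they check $c_0\beta_i+\sum_kc_k\omega_i(p_k,\bar p_k)=0$. Here $H$ consists of $r_1,r_1'$ and the $p_k$, and the alternative node of $p_k$ is $\bar p_k$.

Let $Y_i$ be the set of $j$ for which $i$ is exempt in (T1). Each $j$ lies in at most nine sets $Y_i$. Consequently, for all but $o(m)$ agents $i\in T$,
$$|Y_i|\le\log m\quad\text{and}\quad Y_i\text{ contains no reference}.\tag{4}$$
Also, only $O(|P|^6)=o(m)$ agents are exempt in some test (T2).

We select distinct $a,a'\in T$ such that:

- (a) $|\Pi_a\cap\Pi_{a'}|\ge|\Pi|/18$;
- (b) $h_r(a)\ne h_r(a')$ for each reference $r$ whose view is not constant on $T$;
- (c) both satisfy (4), neither is exempt in any test (T2), $a\notin Y_{a'}$, and $a'\notin Y_a$.

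To see that this is possible, draw $a,a'$ independently and uniformly from $T$. By convexity, the expectation of $|\Pi_a\cap\Pi_{a'}|/|\Pi|$ is at least $1/9$, so (a) holds with probability at least $1/18$. Condition (b) fails with probability at most $20/1000$, and (c) or distinctness fails with probability $o(1)$. A suitable pair can be found by trying all pairs.

We add one more family of tests.

- **(T3)** For each $i\in T\setminus\{a,a'\}$, the testers are the twenty references, and $H=\{a,a',i\}$. Reference $r$ checks $h_r^\lambda(i)=\theta h_r^\lambda(a)+(1-\theta)h_r^\lambda(a')$, where $\theta=\theta(r,i)$ is chosen so that this relation holds for $h_r$. Such a $\theta$ exists by (b).

**Step 4: Exchange pairs.** The next claim excludes fractional exchanges.

**Claim 1.** *In polynomial time, we can choose disjoint pairs $\{p,\bar p\}$ of non-reference nodes of $P$, whose union $X$ has size at most $t^{30}$, and label them with $1,\dots,M$, using every label, so that both views $h\in\{h_a,h_{a'}\}$ distinguish every pair and have the following property.*

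*Let $\xi$ be a solution of the linear system with $\xi_0=1$. Let $g$ be a function on the domain of $h$ that agrees with $h$ on $r_1,r_1'$ and on all but at most $\log m$ nodes outside $X$. Suppose that*
$$g(p)=h(p)+\xi_\nu\,\bigl(h(\bar p)-h(p)\bigr)\tag{5}$$
*for each $p\in X$ with partner $\bar p$ and label $\nu$. If, for some $\alpha$ and some $\beta\ne0$, the function $\alpha+\beta g$ has the same multiset of values as a view of $G$, then $\varphi$ is satisfiable.*

*Proof.* In Case II, give each label $t^{29}$ non-reference pairs from $\Pi_a\cap\Pi_{a'}$. There are enough by (a) and $20qM\le t$. Both $h$ and $g$ have fewer than $K$ frequent values and fewer than $Kt^{28}$ nodes with other values. Each label therefore has a pair for which $h(p)$, $h(\bar p)$, and $g(p)$ are all frequent. By (5), $\xi$ has at most $K^3+1$ distinct entries, so $\varphi$ is satisfiable by Lemma 4.4.

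Now consider Case I. A set of reals is *Sidon* if $c_1+c_2=c_3+c_4$ implies $\{c_1,c_2\}=\{c_3,c_4\}$ for all of its elements, with repetitions allowed. A Sidon set of size $k$ *forbids* the at most $2k^3$ numbers of the form $c_1+c_2-c_3$ or $(c_1+c_2)/2$. Adding any other number gives a larger Sidon set.

*Bands.* By (a), at least $Kt^{28}/18-20$ non-reference nodes are light for both $(a,z)$ and $(a',z)$. From these we successively extract $8q$ disjoint *bands* of $t^7$ nodes, on each of which each of $h_a,h_{a'}$ is constant or injective. For each of the two views, we keep its values on its constant bands distinct and Sidon.

Before each extraction, discard the used nodes and the nodes with a forbidden value under either view. By lightness, this discards at most $8qt^7+8(8q)^3\sqrt K\,t^{28}$ nodes, so at least $t^{28}$ remain by the choice of $K$. Any function on $k^2$ points is constant or injective on some $k$ of them. Applying this twice yields the next band.

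By the pigeonhole principle, there are bands $B_1,\bar B_1,\dots,B_q,\bar B_q$ such that each of $h_a,h_{a'}$ is either constant on each of them or injective on each of them. We call the view *constant* or *injective* accordingly. Every label will receive $\ell_j$ pairs from $B_j\times\bar B_j$, where $\ell_j\in\{t+1,\dots,2t\}$. Thus $|X|\le4qMt\le t^2/5$. For an injective view, we will make its values on $X$ distinct and Sidon. So for both kinds of view, $h(X)$ is Sidon and $h$ distinguishes every pair.

*Discrepancies.* For $g$ as in the claim, define
$$D(c):=|g^{-1}(c)|-|h^{-1}(c)|\qquad(c\in\mathbb R).$$
The view matching $\alpha+\beta g$, together with its two values corresponding to $r_1$ and $r_1'$, determines $\alpha$ and $\beta$, and hence $D$. So for each $h$, the function $D$ belongs to a list of at most $m^4$ *candidates*, which we can compute before choosing $X$. The support of $D$ has size at most $2(|X|+\log m)\le t^2$, and we keep only candidates whose support has size at most $t^2$.

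Suppose that such a $g$ exists although $\varphi$ is unsatisfiable. By Lemma 4.4, the number $\mu$ of labels with $\xi_\nu\notin\{0,1\}$ is positive. Call their pairs *broken*. Other pairs contribute nothing to $D$. A broken pair satisfies $g(p)+g(\bar p)=h(p)+h(\bar p)$ and $g(p)\notin\{h(p),h(\bar p)\}$. By the Sidon property,
$$\text{at most one node of each broken pair has its $g$-value in }h(X).\tag{6}$$
We now choose first the $\ell_j$ and then $X$ so that this is impossible for every candidate.

*Constant views.* Let $h$ have the values $c_j$ on $B_j$ and $\bar c_j$ on $\bar B_j$. All $\ell_k$ pairs from $B_k\times\bar B_k$ with the same label have the same $g$-values. Hence
$$D(c_j)+D(\bar c_j)=-2\mu\ell_j+\sum_{k=1}^qC_{jk}\ell_k+\eta_j\qquad(j=1,\dots,q).$$
Here the integer $\eta_j$ accounts for nodes outside $X$, so $|\eta_j|\le\log m$. The matrix $C$ is non-negative and integral, and its column sums are at most $\mu$ by (6). Thus $C-2\mu I$ is strictly diagonally dominant by columns, hence invertible, and its entries lie in $[-2M,2M]$.

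A candidate, an invertible integer matrix with such entries, and a vector $\eta$ determine at most one vector $\ell$. Over both views, this gives at most
$$2m^4(4M+1)^{q^2}(2\log m+1)^q=o(m^6)$$
vectors, which we can list. There are $t^q=\Omega(m^6)$ choices for $\ell$, and we take one outside the list.

*Injective views.* With $\ell$ fixed, choose the nodes of $X$ one at a time from their bands. Call a node *admissible* if it is unused and, for each injective view, its value is not forbidden by those of the nodes chosen so far. Only $O(t^6)$ nodes of a band are inadmissible, so at least $t^7/2$ are admissible.

Say that $p$ *hits* a candidate $D$ of an injective view $h$ if $D(h(p))\ne0$. At most $t^2$ nodes of a band hit $D$. Let $\Phi$ be the sum, over all such $h$ and $D$, of $2^{\text{number of chosen nodes hitting }D}$. Initially $\Phi\le2m^4$. By averaging, some admissible node multiplies $\Phi$ by at most $1+2/t^5$, and we choose it. After at most $t^2$ steps we have $\Phi\le4m^4$, so each candidate is hit at most $4\log m+2$ times.

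On the other hand, there are $k\ge t$ broken pairs, and their nodes contribute $-1$ to $D$ at $2k$ distinct values. By (6), the positive contributions to these values total at most $k+\log m$. So at least $t-\log m>4\log m+2$ nodes hit $D$, a contradiction. ◁

**Step 5: The game.** Fix one node $p_\nu\in X$ for each label $\nu$. Apply Lemma 3.1 to the profiles of the following tests:

- the tests (T1) with $j\notin X$;
- the tests (T2) stating that $\omega_i(p,\bar p)$ has the same value for all $p\in X$ with the same label;
- the tests (T2) stating that $(\beta_i,\omega_i(p_1,\bar p_1),\dots,\omega_i(p_M,\bar p_M))$ solves the linear system;
- all tests (T3).

This defines the utilities, and the whole construction takes polynomial time.

Suppose that $\varphi$ is satisfiable, and let $\xi$ be a 0/1 solution with $\xi_0=1$. Leave $z$ empty, exchange the pairs whose label has $\xi_\nu=1$, and place everyone else at home. Each $i\in T$ then has $\alpha_i=0$, $\beta_i=1$, and $e_i(j)=0$ for $j\notin X$. Moreover, $\omega_i(p,\bar p)=\xi_\nu$ for each $p$ with label $\nu$, whenever it is defined. The equations of (T3) involve only agents at home, so they hold too. By Lemmas 4.5 and 3.1, the assignment is jump stable.

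Conversely, let $\lambda$ be jump stable, and assume for contradiction that $\varphi$ is unsatisfiable. By Lemmas 3.1 and 4.5, the equations of all non-exempt testers hold. If $\beta_a\ne0$, then by (c), Claim 1 applies to $g=(h_a^\lambda-\alpha_a)/\beta_a$ and $\xi_\nu=\omega_a(p_\nu,\bar p_\nu)/\beta_a$. Indeed, $h_a^\lambda$ has the same multiset of values as $h_{\lambda(a),z_\lambda}$. This would make $\varphi$ satisfiable. Hence $\beta_a=0$, and likewise $\beta_{a'}=0$.

By (T1) and (c), $h_a^\lambda$ now takes the same value on $a'$ and on all references, and the same holds with $a$ and $a'$ interchanged. The symmetry in (2) gives
$$\gamma^\lambda(r,a)=\gamma^\lambda(a,a')=\gamma^\lambda(r,a')\qquad\text{for every reference }r.$$

Consider any $i\in T\setminus\{a,a'\}$ satisfying (4). At most nine references are exempt in the test (T3) for $i$, so some pair $(r_k,r_k')$ has no exempt member. Since $\gamma^\lambda(r,\cdot)$ differs from $h_r^\lambda$ by a constant, their equations yield
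$$\gamma^\lambda(r_k,i)=\gamma^\lambda(a,a')=\gamma^\lambda(r_k',i).$$
By symmetry again, $h_i^\lambda(r_k)=h_i^\lambda(r_k')$. But $e_i$ vanishes on both references, and $h_i$ distinguishes them. Therefore $\beta_i=0$.

It follows that $h_i^\lambda$ is constant outside $X\cup Y_i$, so $h_{\lambda(i),z_\lambda}$ is $s$-flat. This holds for $|T|-o(m)=\Theta(m)$ agents $i$, contradicting $(\ast)$. ∎

## 5 Hereditary Classes

Theorem 4.1 does not cover graphs such as complete bipartite graphs, which have very large sets of twins. For *hereditary* classes, that is, classes closed under induced subgraphs, we can determine the exact boundary.

**Theorem 5.1.** *Let $\mathcal G$ be a hereditary graph class. JUMP STABILITY on topologies from $\mathcal G$ is in P if $\tau$ is bounded on $\mathcal G$, and NP-complete otherwise.*

We reduce the hardness part to ten graph families. A *two-class graph of order $k$* has node set $A\cup B\cup\{v\}$ with $|A|=|B|=k$. Each of $A$ and $B$ is a clique or an independent set, either all or none of the edges between them are present, and the neighborhood of $v$ is $A$. There are eight types of such graphs.

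**Lemma 5.2.** *For every $k$, every graph with sufficiently large $\tau$ contains, as an induced subgraph, a matching with $k$ edges, the complement of such a matching, or a two-class graph of order $k$.*

*Proof.* By Ramsey's theorem and its bipartite version, there is an $R=R(k)$ such that any node with $R$ neighbors and $R$ non-neighbors yields a two-class graph of order $k$. So assume that $m\ge2R$ and that each node is *low* (fewer than $R$ neighbors) or *high* (fewer than $R$ non-neighbors).

There cannot be $2R$ nodes of each kind, as the $4R^2$ pairs between them would comprise fewer than $2R^2$ edges and fewer than $2R^2$ non-edges. The statement is invariant under complementation, so assume that fewer than $2R$ nodes are high.

If the low nodes span at least $2R^2k$ edges, a greedy choice gives an induced matching of size $k$, because each chosen edge excludes fewer than $2R^2$ of them. Otherwise, all but at most $4R^2k+2R^2+2R$ nodes have exactly the high nodes as their neighbors. These nodes are twins, so $\tau$ is bounded in terms of $k$. ∎

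For matchings, hardness is essentially due to Aziz (2013). We include a short proof.

**Proposition 5.3.** *JUMP STABILITY is NP-complete when the topology is a matching with $n$ edges, and when it is the complement of such a matching, even for utilities in $\{-1,0,1\}$.*

*Proof.* Take a formula with three literals per clause. Each variable has a selector and two literal agents. Each clause has two guards and three helpers, one per literal. A selector and her literal agents have utility 0 for each other. A guard has utility 0 for the helpers of her clause. A helper has utility 1 for the guards of her clause and for her literal agent. All other utilities between distinct agents are $-1$.

Consider a stable assignment on the matching. If two agents share an edge, some edge is empty, so both have non-negative utility. Thus only selector–literal and guard–helper pairs share edges, and at most one literal of each variable is matched. Each clause has an unmatched helper. Her literal agent must be matched, or the helper would join her. Setting the matched literals to true therefore satisfies the formula.

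Conversely, given a satisfying assignment, match the selectors with the true literals. In each clause, leave one helper with a true literal alone, and match the other two with the guards. The lone helpers cannot join anyone they like, and all other agents have their maximum possible utility.

On the complement of the matching, the utility of agent $i$ is the constant $f(1)\sum_ju_i(j)$, minus $(f(1)-f(2))u_i(j)$ if some agent $j$ occupies her unique non-neighbor. Negating all utilities therefore gives an equivalent game. ∎

**Proposition 5.4.** *For each of the eight types, JUMP STABILITY is NP-complete on two-class graphs of that type, even if exactly one node is empty.*

*Proof.* Apply Lemma 4.4 with $L=3$, take the graph of order $k=2M+4$, and let $N=A\cup B$. Choose distinct agents $p_0,\dots,p_M\in A$ and $\bar p_0,\dots,\bar p_M\in\,B$. The other $k+2$ agents are testers. For each tester $i$, we impose the following equations on $g=h_i^\lambda$:

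- $g(j)=g(p_0)$ for the other testers $j\in A$, and $g(j)=g(\bar p_0)$ for the other testers $j\in B$;
- $g(p_\nu)+g(\bar p_\nu)=g(p_0)+g(\bar p_0)$ for all $\nu$;
- the vector $\bigl(g(\bar p_0)-g(p_0),\,g(p_1)-g(p_0),\dots,g(p_M)-g(p_0)\bigr)$ solves the linear system.

Each equation has the form $\sum_jc(j)g(j)=0$ with $\sum_jc(j)=0$, and at most one tester has a nonzero coefficient. Choose a tester $i'\ne i$ on the same side as $i$ with $c(i')=0$. Form the balanced profile with $u_i(j)=u_j(i')=c(j)$ and $u_j(i)=u_{i'}(j)=-c(j)$ for $j\notin\{i,i'\}$, and zero elsewhere. Combine these profiles by Lemma 3.1. Every stable assignment then satisfies all the equations.

Suppose that $\varphi$ is satisfiable, and let $\xi$ be a 0/1 solution with $\xi_0=1$. Leave $v$ empty, exchange $p_\nu$ and $\bar p_\nu$ for those $\nu\ge1$ with $\xi_\nu=1$, and place everyone else at home. All equations hold, since each tester's vector is a multiple of $\xi$. In each profile, $i$ and $i'$ occupy twins, so all slacks vanish. The assignment is therefore stable.

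Now suppose that $\varphi$ is unsatisfiable and $\lambda$ is stable. Both $A$ and $B$ are sets of twins, so every view has at most three values. By Lemma 4.4, each tester's vector is zero, and so her view is constant. As there are $k+2$ testers, two of them occupy nodes $x\in A$ and $y\in B$.

For a node $w$, let $D(w)$ be the value of $W(w,\cdot)$ on $A\setminus\{w\}$ minus its value on $B\setminus\{w\}$. By (1), $h_{x,y}$ is constant on $V\setminus\{x,y,z_\lambda\}$, where it coincides with $D$. This set meets both $A$ and $B$, and $D$ is constant on each of them. Moreover, $D(z_\lambda)=D(x)$ because $h_{x,z_\lambda}$ is constant. Hence $D$ is constant on $V$.

However, $D(v)>0$. If all edges between $A$ and $B$ are present, then $D\le0$ on $A$, and otherwise $D\le0$ on $B$. This is a contradiction. ∎

*Proof of Theorem 5.1.* Every permutation of a set of twins is an automorphism. It therefore suffices to try the at most $(n+1)^{\tau(G)}$ ways of occupying the nodes outside a largest twin class, place the remaining agents arbitrarily in that class if they fit, and check stability. This takes polynomial time when $\tau$ is bounded.

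If $\tau$ is unbounded, then by Lemma 5.2, $\mathcal G$ contains arbitrarily large members of one of the ten families. Being hereditary, it contains the whole family, and Proposition 5.3 or 5.4 applies. ∎

## 6 Discussion

We have shown that the hardness of jump stability does not depend on a specially designed topology: with a single empty node, it arises on every constructible family of $\varepsilon$-diverse graphs. We have also determined which topologies guarantee existence and which hereditary classes are tractable, assuming $\mathrm P\ne\mathrm{NP}$.

Two limitations suggest further work. First, our classification is incomplete for classes that are neither hereditary nor diverse. We conjecture that the problem is NP-complete on every constructible class with $\tau(G)\ge m^\varepsilon$. Second, Lemma 3.1 produces exponentially large utilities, so Theorem 4.1 and Proposition 5.4 do not establish strong NP-hardness. Proposition 5.3 does, on a connected topology with $2n$ nodes. It remains open whether small utilities, or a bounded number of friends per agent, suffice on every diverse topology.

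## References

- H. Aziz. Stable marriage and roommate problems with individual-based stability. *AAMAS*, 2013. arXiv:1204.1628.
- H. Aziz, H. Chan, P. Lederer, S. Narang, and T. Walsh. Distance preservation games. *IJCAI*, 2025.
- J. Balogh, B. Bollobás, and D. Weinreich. The speed of hereditary properties of graphs. *Journal of Combinatorial Theory, Series B*, 2000.
- L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.
- M. Bullinger and W. Suksompong. Topological distance games. *Theoretical Computer Science*, 2024. arXiv:2211.11000.
- A. Deligkas, E. Eiben, D. Knop, and Š. Schierreich. Individual rationality in topological distance games is surprisingly hard. *IJCAI*, 2024.
- A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, and Š. Schierreich. Stability in distance preservation games on graphs. arXiv:2602.15784, 2026a.
- A. Deligkas, E. Eiben, Š. Schierreich, and A. A. Voudouris. Network allocation games with anonymous preferences. arXiv:2607.23248, 2026b.
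- H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.
- S.-C. Sung and D. Dimitrov. Computational complexity in additive hedonic games. *European Journal of Operational Research*, 2010.
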